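\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\N}{\mathbb{K}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Tame}{\mathit{Tame}}
\newcommand{\Lay}{\mathit{Lay}}
\newcommand{\pat}{\mathit{pat}}

\begin{document}
\title{The FUS/FES Conjecture Beyond Locality:\\ Sticky and Backward Shy Single-Head Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FUS/FES conjecture predicts that a theory which admits query rewriting (BDD, FUS) and is core-terminating (FES) must be uniformly bounded. Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph established it for local theories, a class which does not include all sticky or backward shy theories. For finite sets of single-head, constant-free rules we prove it for a class of \emph{layered} theories, which includes all three. The hypothesis is exact: a theory is uniformly bounded if and only if it is core-terminating and layered. For backward shy theories the bound can be computed from the signature alone. As a consequence, termination of the core chase on all instances is decidable for single-head backward shy theories, and in particular for single-head sticky ones.
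\end{abstract}

\section{Introduction}

Let $\D$ be a database instance and $\T$ a finite set of tuple generating dependencies. The conjunctive queries entailed by $\D$ and $\T$ are those true in the chase $\Ch(\D)$, the union of an increasing sequence of finite stages $\Ch_n(\D)$. We ask how many stages are needed.

\medskip\noindent
{\bf Three ways to stop early.} A theory is \emph{BDD} (or FUS) if for each query some number of stages suffices on all instances. It is \emph{Core Terminating} (or FES) if for each instance some number of stages suffices for all queries; equivalently, the core chase halts on every instance \cite{DNR}. It is \emph{uniformly BDD} (UBDD) if one number works for all instances and all queries.

\medskip\noindent
{\bf The FUS/FES conjecture.} The conjecture says that the first two properties together imply the third. Bourhis et al.\ \cite{BLMTUG} proved the version in which Core Termination is replaced by termination of the semi-oblivious chase. The closest work to ours is that of Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph \cite{OMCR}. Its main theorem is that the conjecture holds for \emph{local} theories, in which every atom of the chase is already produced by boundedly many facts of the instance. Among the classes of BDD theories surveyed there, two escape the theorem:

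\noindent\textbullet~ sticky theories \cite{CGP}, for which \cite{OMCR} obtains the conclusion only on instances of bounded degree;

\noindent\textbullet~ the larger class of backward shy theories \cite{T13}.

\noindent
In both classes a single term of the chase can depend on arbitrarily many facts.

\medskip\noindent
{\bf Deciding termination.} Core Termination is decidable for guarded theories \cite{H12}; see \cite{LMTU} for another proof in the linear case. For sticky theories, termination is known to be decidable for the oblivious and semi-oblivious chase \cite{CP} and, with single-head rules, for the restricted chase \cite{GMP}. The core chase for sticky rules is listed as open by Larroque and Mani\`ere \cite{LM}.

\medskip\noindent
{\bf This paper.} As in \cite{OMCR}, rules have a single atom in the head. They contain no constants, and they need not be connected.

\noindent
(1) We define \emph{layered} theories and show that local theories and backward shy theories are layered (Theorem~\ref{th-main}(A)).

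\noindent
(2) We prove that a theory is UBDD if and only if it is Core Terminating and layered (Theorem~\ref{th-main}(B)). This contains the main theorem of \cite{OMCR} and settles the conjecture for sticky and backward shy theories.

\noindent
(3) We show that, for backward shy theories, the uniform bound depends only on the signature and is computable, and that Core Termination can be tested on instances of a computable size. So it is decidable (Theorem~\ref{th-eff}). This answers the single-head case of the question from \cite{LM}.

We claim nothing about BDD theories which are not layered, or about multi-head rules.

Two ideas come from earlier work. Treating the terms on which a sticky theory may join as parameters, so that what remains is joinless, goes back to Gogacz and Marcinkowski \cite{GM}. Looking for a repeated type along a branch is the method of \cite{LMTU} for linear rules. The difficulty here is that a branch keeps consuming new facts. To repeat it forever over a finite instance we must reuse those facts, and show that the core cannot profit from the resulting coincidences.

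Section~\ref{sec-prel} fixes notation and Section~\ref{sec-layered} states the results. Section~\ref{sec-reduction} reduces them to Lemma~\ref{crucial}, whose proof occupies Sections~\ref{sec-views}--\ref{sec-shadows}.

\section{Preliminaries}\label{sec-prel}

{\bf Rules and structures.} The signature $\Sigma$ is finite, and $w\geq 1$ bounds its arities. A \emph{theory} is a finite set of rules $\beta(\bar x,\bar y)\Rightarrow\exists\bar z\,\alpha(\bar y,\bar z)$, where the body $\beta$ is a conjunction of atoms containing all the \emph{frontier} variables $\bar y$, and the head $\alpha$ is one atom. A \emph{structure} is a set of facts, an \emph{instance} is a finite structure, and a \emph{model} is a structure satisfying the theory $\T$ under discussion. We write $\J\to_\D\J'$ if some homomorphism from $\J$ to $\J'$ is the identity on $\dom(\D)$.

\medskip\noindent
{\bf The Skolem chase.} We use the semi-oblivious chase of \cite{OMCR}. A rule application turns its \emph{premises} into the head atom, with each existential variable replaced by a Skolem term (a \emph{null}). The arguments of this term are the frontier terms, and its function symbol depends only on the isomorphism type of the head and on the position. $\Ch_{n+1}(\J)$ results from $\Ch_n(\J)$ by all applications, and $\Ch_0(\J)=\J$. Each null is \emph{born} in a unique fact, its \emph{birth atom}. The \emph{depth} of a term is the nesting depth of its Skolem symbols.

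Whenever we chase a structure, we first declare its terms to be constants. Thus $\Ch(\Ch_n(\D))$ has fresh nulls.

\begin{observation}\label{basic}
\begin{itemize}
\item[(a)] A homomorphism $\J\to\J'$ extends to $\Ch_k(\J)\to\Ch_k(\J')$. The structures $\Ch_k(\Ch_n(\D))$ and $\Ch_{n+k}(\D)$ map to each other, fixing $\dom(\Ch_n(\D))$.
\item[(b)] Let a set $S$ of nulls of $\Ch(\J)$ contain all nulls in the birth atoms of its members. A map on $\dom(\J)\cup S$ which sends $\J$ and these birth atoms into a model extends to a homomorphism from $\Ch(\J)$ to that model.
\item[(c)] If $\I\subseteq\J\subseteq\Ch(\I)$ and $\J$ contains the birth atoms of its nulls, then the map which fixes $\dom(\J)$, and elsewhere commutes with the Skolem symbols, is an injective homomorphism $\Ch(\I)\to\Ch(\J)$.
\item[(d)] If $\J'$ is finite and $\F\to_\D\J'$ for every finite $\F\subseteq\J$, then $\J\to_\D\J'$.
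\end{itemize}
\end{observation}

The first three are inductions on the stage, and (d) is compactness.

\medskip\noindent
{\bf Termination.} We say that $\T$ \emph{terminates on} $\D$ if $\Ch(\D)\to_\D\Ch_n(\D)$ for some $n$. It is \emph{Core Terminating} if it terminates on every instance. It is \emph{UBDD with bound $c$} if $\Ch(\D)\to_\D\Ch_c(\D)$ for every instance $\D$. By Observation~\ref{basic}(d) this agrees with the definitions in terms of queries.

\section{Layered Theories}\label{sec-layered}

We recall backward chaining with piece unifiers \cite{KLMT}. Let $q$ be a finite set of atoms over variables and constants, and let $\emptyset\neq q'\subseteq q$. Take a rule with fresh variables, and a most general unifier $\theta$ of $q'$ and its head. Suppose that $\theta$ sends the existential variables to distinct variables, which occur neither in the image of the frontier nor in $\theta(q\setminus q')$. Then $\theta(q\setminus q')\cup\theta(\mathit{body})$ is obtained from $q$ by a \emph{rewriting step}. In a sequence of such steps, the \emph{original} variables are those of the first query and their successive images.

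\begin{definition}[\cite{T13}]
A theory is \emph{backward shy} if, in every query obtained by a sequence of rewriting steps, each variable occurring in two distinct atoms is original.\footnote{In \cite{OMCR} this notion is paraphrased in terms of minimal rewritings. We use the definition by rewriting steps.}
\end{definition}

Linear and sticky theories are backward shy \cite{T13}. We now isolate the part of an arbitrary theory that works without joins. A \emph{pattern} is an atom over variables and constants. An \emph{unfolding} of a pattern $\gamma$ is the result of one rewriting step from $\{\gamma\}$.

\begin{definition}
The \emph{tame} patterns form the largest family such that every unfolding of a member consists of members which pairwise share no variables. An atom is \emph{$Z$-tame} if it is an instance of a tame pattern whose constants belong to the set $Z$.
\end{definition}

Let $Z\subseteq\dom(\J)$. If a $Z$-tame fact of $\Ch(\J)$ is produced by a rule application, then its pattern unfolds by that rule and the premises are instances of the atoms of the unfolding. Hence:

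\begin{observation}\label{down}
The premises of a $Z$-tame fact, and the birth atoms of its nulls, are $Z$-tame.
\end{observation}

For a structure $\J$ and $l\geq1$ put
\[
\Loc_l(\J)=\bigcup_{\F\subseteq\J,\ |\F|\leq l}\Ch(\F),\qquad
\Tame(\J)=\J\cup\{\alpha\in\Ch(\J):\alpha\text{ is $\dom(\J)$-tame}\},
\]
and $\Lay_l(\J)=\Loc_l(\Tame(\J))$. A theory is \emph{local} \cite{OMCR} if there is $l$ with $\Ch(\D)=\Loc_l(\D)$ for all $\D$.

\begin{definition}
A theory is \emph{layered} if there are $k,l$ such that $\Ch(\D)\to_\D\Lay_l^k(\D)$ for every instance $\D$, where $\Lay_l^k$ is the $k$-th iterate of $\Lay_l$.
\end{definition}

\begin{theorem}\label{th-main}
(A) Local theories and backward shy theories are layered.\\
(B) A theory is UBDD if and only if it is Core Terminating and layered.
\end{theorem}

\begin{theorem}\label{th-eff}
From $\Sigma$ one can compute numbers $n_\Sigma$ and $c_\Sigma$ such that, for every backward shy theory $\T$ over $\Sigma$, the following are equivalent:
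\begin{itemize}
\item[(i)] $\T$ terminates on every instance with at most $n_\Sigma$ facts;
\item[(ii)] $\T$ is Core Terminating;
\item[(iii)] $\T$ is UBDD with bound $c_\Sigma$.
\end{itemize}
It is decidable whether a given backward shy theory satisfies these conditions.
\end{theorem}

\begin{example}
The rule $E(x,y,y',t),R(x,t')\Rightarrow\exists y''\,E(x,y',y'',t')$ is the non-local sticky rule of \cite{OMCR}. Add a rule with the same body and the head $E(x,y',y',t')$. The theory is still sticky and non-local, and now it is Core Terminating. If we also add $E(x,y,y',t),E(x,y',y'',t')\Rightarrow N(y,y'')$, it ceases to be backward shy. It remains layered, since the $N$-facts cost one more layer.
\end{example}

\section{The FUS/FES Conjecture for layered theories}\label{sec-reduction}

The theorems rest on three lemmas.

\begin{lemma}\label{local}
If $\T$ is Core Terminating, then for each $l$ there is $K$ such that $\Loc_l(\I)\to_\I\Ch_K(\I)$ for all instances $\I$.
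\end{lemma}

\begin{lemma}\label{tame}
From $\Sigma$ one can compute $n_\Sigma$ and $K'$ such that, if $\T$ terminates on all instances with at most $n_\Sigma$ facts, then $\Tame(\I)\to_\I\Ch_{K'}(\I)$ for all instances $\I$.
\end{lemma}

\begin{lemma}\label{shy}
Let $\T$ be backward shy, let $\I_0=\D$ and $\I_{i+1}=\Ch_1(\Tame(\I_i))$. Then $\Ch(\D)\to_\D\Tame(\I_w)$. The same holds with $\Loc_l$ in place of $\Ch_1$, if no rule body has more than $l$ atoms.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{th-main} and \ref{th-eff}]
Claim (A) is Lemma~\ref{shy} together with $\Loc_l(\D)\to_\D\Lay_l(\D)$. If $\T$ is UBDD with bound $c$ and its bodies have at most $h\geq 1$ atoms, then $\Ch_c(\D)\subseteq\Loc_{h^c}(\D)$. So $\T$ is layered, and it is clearly Core Terminating.

For the converse let $O$ be one of $\Loc_l$, $\Tame$, $\Ch_1$, and suppose $O(\I)\to_\I\Ch_K(\I)$ for all instances. Let $\D\subseteq\J$ and $\J\to_\D\Ch_n(\D)$. Each finite subset of $O(\J)$ lies in $O(\I)$ for a finite $\I$ with $\D\subseteq\I\subseteq\J$. By Observation~\ref{basic}(a,d) we get $O(\J)\to_\D\Ch_{n+K}(\D)$. Iterating this with Lemmas~\ref{local} and~\ref{tame} proves (B). Iterating it with Lemmas~\ref{tame} and~\ref{shy} proves that (i) implies (iii), with $c_\Sigma=(w+1)K'+w$. The implications from (iii) to (ii) to (i) are trivial.

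By Observation~\ref{basic}(a,d), $\Ch(\D)\to_\D\Ch_c(\D)$ is equivalent to the decidable condition $\Ch_{c+1}(\D)\to_\D\Ch_c(\D)$. Test it for $c=c_\Sigma$ on all instances with at most $n_\Sigma$ facts, up to isomorphism. If all tests succeed then (i) holds, and otherwise (iii) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
``Bounded'' means bounded in terms of $\T$ and $l$.\footnote{We do not reuse the argument of \cite[Section 8, arXiv version]{OMCR}. It calls for a homomorphism which removes the terms of $\Ch(\F)$ outside its core and fixes the remaining terms, and this need not exist. Take the rules $A(x)\Rightarrow\exists y\,R(x,y)$; \ $R(x,y),B(x,z)\Rightarrow\exists u\,G(y,z,u)$; \ $G(y,z,u)\Rightarrow H(u)$, with $\F=\{A(a),R(a,a)\}$ and $\D=\F\cup\{B(a,c)\}$. The null $f(a)$ is to be removed, but it cannot be moved while $g(f(a),c)$ stays fixed. Lemma~\ref{local} confirms the theorem of \cite{OMCR}.} For a set $S$ of constants let $N_S$ consist of the nulls of $\Loc_l(\I)$ in which exactly the constants of $S$ occur. It is empty if $|S|>lw$. Two subsets of $\I$ which are isomorphic over $S$ produce the same members of $N_S$. Taking one subset of size at most $l$ from each isomorphism class, we get $\F_S\subseteq\I$ of bounded size whose chase contains $N_S$.

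We define $h$ on $N_S$ by induction on $|S|$, keeping $\dom(\I)$ fixed. The invariant is that $h$ maps the birth atoms of $N_S$ onto a set of bounded size inside a bounded stage of $\Ch(\I)$. Let $\mathbb E$ consist of $\F_S$ and the images of the birth atoms of all $N_{S'}$ with $S'\subsetneq S$. Then $\mathbb E\subseteq\Ch_n(\I)$, where $|\mathbb E|$ and $n$ are bounded. There are finitely many such $\mathbb E$ up to isomorphism, so $\Ch(\mathbb E)\to_{\mathbb E}\Ch_c(\mathbb E)$ for a bounded $c$. Observation~\ref{basic}(b,a) gives
\[ \Ch(\F_S)\to\Ch(\mathbb E)\to\Ch_c(\mathbb E)\to\Ch_{n+c}(\I), \]
and the composite agrees with $h$ on the sets $N_{S'}$, $S'\subsetneq S$. Use it to define $h$ on $N_S$.

Finally let $|\F|\leq l$, and let $\mathbb E$ consist of $\F$ and the images of all birth atoms of $\Ch(\F)$. Again $\mathbb E$ has bounded size and lies in a bounded stage. The same chain of maps now agrees with $h$ on all of $\Ch(\F)$, so $h(\Ch(\F))$ lies in a bounded stage.
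\end{proof}

\begin{proof}[Proof of Lemma~\ref{shy}]
Order the facts of $\Ch(\D)$ by stage, breaking ties arbitrarily. For each fact outside $\D$ fix an application producing it from earlier facts. Let $\alpha\in\Ch(\D)$. As a ground query, $\alpha$ has no original variables, so it is a tame pattern.

Let $t$ be a null of $\alpha$, with birth atom $\alpha_t$. Let $Z$ consist of the constants of $\alpha$ and its nulls born before $\alpha_t$. We claim that the premises of $\alpha_t$ are $Z$-tame. Turn $\alpha$ into a query by replacing its terms outside $Z$ with variables, and match it to $\alpha$. As long as the latest fact $\eta$ in the match is not earlier than $\alpha_t$, rewrite all atoms matched to $\eta$ by the application producing $\eta$, and update the match. This is a legal step: the nulls born in $\eta$ are not in $Z$ and occur in no earlier fact.

The term $t$ stays in the match until $\alpha_t$ is rewritten. So the final query has atoms matched to all premises of $\alpha_t$. It has no original variables, because their values occur in no fact earlier than $\alpha_t$. By backward shyness its atoms share no variables, and the same holds after any further steps. Therefore these atoms are tame, as claimed.

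By Observation~\ref{basic}(c) we can regard
$\Ch(\D)\subseteq\Ch(\Tame(\I_0))\subseteq\Ch(\I_1)\subseteq\cdots$
as a chain. If $Z\subseteq\dom(\I_i)$, the claim puts the premises of $\alpha_t$ in $\Tame(\I_i)$, so $t\in\dom(\I_{i+1})$. The nulls of $\alpha$ have at most $w$ birth atoms. Hence all terms of $\alpha$ lie in $\dom(\I_w)$, and $\alpha\in\Tame(\I_w)$. The argument applies equally to $\Loc_l$, which contains $\Ch_1$ and keeps birth atoms.
\end{proof}

The real work is in Lemma~\ref{tame}. It is enough to treat one set of parameters at a time.

\begin{lemma}[Crucial Lemma]\label{crucial}
From $\Sigma$ one can compute $n_\Sigma$ and $K$ with the following property. Suppose $\T$ terminates on all instances with at most $n_\Sigma$ facts. Let $\I$ be an instance and $Z\subseteq\dom(\I)$, $|Z|\leq w$. Then the set of $Z$-tame facts of $\Ch(\I)$ maps to $\Ch_K(\I)$ by a homomorphism fixing $\dom(\I)$.
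\end{lemma}

\begin{proof}[Proof of Lemma~\ref{tame} from Lemma~\ref{crucial}]
For a null $t$ of $\Tame(\I)$ let $\mathcal Z(t)$ be the family of those $Z\subseteq\dom(\I)$ for which its birth atom is $Z$-tame. Membership depends only on the at most $w$ constants of this atom. So the \emph{weight} $|\mathcal Z(t)|/2^{|\dom(\I)|}$ is one of $2^w$ positive multiples of $2^{-w}$. By Observation~\ref{down}, each null in the birth atom of $t$ has either the same family or a greater weight.

We define $h$ in $2^w$ rounds, by decreasing weight. Suppose it sends the birth atoms treated so far into $\J=\Ch_n(\I)$. Extend it to $\Ch(\I)\to\Ch(\J)$ by Observation~\ref{basic}(b). For each family $\mathcal Z$ of the current weight choose $Z\in\mathcal Z$ with $|Z|\leq w$. The extension preserves $Z$-tameness. Follow it by the map from Lemma~\ref{crucial} for $\J$ and $Z$, and by $\Ch_K(\J)\to\Ch_{n+K}(\I)$. Use the composite to define $h$ on the nulls with family $\mathcal Z$. It agrees with the earlier values, so their birth atoms go to $\Ch_{n+K}(\I)$.

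After the last round put $\J=\Ch_{2^wK}(\I)$. For $\alpha\in\Tame(\I)\setminus\I$, the fact $h(\alpha)$ belongs to $\Ch(\J)$, has all its terms in $\dom(\J)$, and is $Z$-tame for some $Z$ with $|Z|\leq w$. By Lemma~\ref{crucial} it belongs to $\Ch_K(\J)$. Thus $K'=(2^w+1)K$ works.
\end{proof}

\section{Tame facts and their views}\label{sec-views}

{\bf From now on $\T$ and a set $Z$ of at most $w$ constants are fixed}, and ``tame'' means $Z$-tame. Patterns have their constants in $Z$. All maps fix $Z$, and all sets of terms are understood to exclude $Z$. Nulls whose birth atoms are not tame occur in no tame fact, and we ignore them.

\begin{lemma}\label{meet}
For every tame atom $\alpha$ there is a most specific tame pattern $\pat(\alpha)$ of which $\alpha$ is an instance.
\end{lemma}
\begin{proof}
There are finitely many patterns up to renaming. So it suffices to show that the most general common instance $\gamma$ of tame patterns $\gamma_1,\dots,\gamma_k$ is tame. We show that each unfolding of $\gamma$ consists of variable-disjoint atoms which are again of this form.

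If $\gamma$ unfolds by a rule with unifier $\theta$, then each $\gamma_i$ does, say with unifier $\theta_i$. As a list of atoms, $\theta(\mathit{body})$ is the most general common instance of the lists $\theta_i(\mathit{body})$. In each of these lists distinct entries are tame and share no variables. Take the equivalence on body atoms generated by ``$\theta_i(a)=\theta_i(a')$ for some $i$''. To choose a common instance of the lists is to choose, independently for each class, a common instance of all $\theta_i(a)$ with $a$ in that class. The most general choice has the required form.
\end{proof}

\begin{definition}
A \emph{view on} a set $X$ of terms is a tame pattern in which some variables have been replaced by terms from $X\cup Z$. The remaining variables are existentially quantified and private to the view. If $\alpha=s(\pat(\alpha))$, the \emph{restriction} $\alpha|X$ is the view obtained from $\pat(\alpha)$ by applying $s$ only to the variables with values in $X\cup Z$.
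\end{definition}

Restriction does not change $\pat$, and a view on $X$ is its own restriction to $X$. Up to renaming of variables there are at most $v=|\Sigma|(3w)^w$ views on a set of $w$ terms. Let $X$ be a set of terms of some structure. A map $\psi$ from $X$ to a structure $\N$ is a \emph{morphism} if every true view on $X$, including those with no terms from $X$, is sent to a view true in $\N$. Morphisms compose.

We will need to split one term into several. Let $\varphi:X'\to X$, where $X'$ is a set of names with values in $\N$. A \emph{lift} of a view $\delta$ on $X$ is obtained from $\pat(\delta)$ just as $\delta$ is, except that each variable which should receive $x\in X$ receives some $\varphi$-preimage of $x$. Different variables may receive different preimages. If $\varphi$ is the identity, the only lift of $\delta$ is $\delta$.

\begin{lemma}\label{onestep}
Let a rule application produce a tame fact $\alpha$. Let $L$ be a set of nulls created by it, and $X$ a set containing no null created by it. If $\N$ satisfies a lift of $\eta|X$ for every premise $\eta$, then, for suitable values of $L$, $\Ch_1(\N)$ satisfies a lift of $\alpha|(X\cup L)$ along $\varphi\cup id_L$.
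\end{lemma}
\begin{proof}
Unfold $\pat(\alpha)$ by the rule. The application is an instance $\sigma$ of this unfolding. Each atom $\lambda$ of the unfolding is tame, so $\pat(\sigma\lambda)$ is an instance of $\lambda$. The given lift therefore yields a match of $\lambda$ in $\N$. In it, a variable $x$ with $\sigma x\in X$ takes the value of a preimage of $\sigma x$, and one with $\sigma x\in Z$ takes the value $\sigma x$. The atoms share no variables, so these matches combine. Apply the rule to the combined match.
\end{proof}

If $\N$ is a model, then $\Ch_1(\N)$ can be replaced by $\N$.

\begin{lemma}\label{generate}
Let $X$ be a set of terms of $\Ch(\J)$. Suppose a model $\N$ satisfies a lift of $\alpha|X$ whenever $\alpha$ is a tame fact of $\J$ or the birth atom of a null in $X$. Then $\N$ satisfies a lift of every view on $X$ true in $\Ch(\J)$.
\end{lemma}
\begin{proof}
By induction on the stage, Lemma~\ref{onestep} with $L=\emptyset$ gives a lift of $\alpha|X$ for every tame $\alpha\in\Ch(\J)$. If $\alpha$ is an instance of a view $\delta$ on $X$, then $\pat(\alpha)$ is an instance of $\pat(\delta)$, so this also gives a lift of $\delta$.
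\end{proof}

\begin{lemma}\label{short}
A view on terms of $\J$ which is true in $\Ch(\J)$ is true in $\Ch_v(\J)$.
\end{lemma}
\begin{proof}
Let $X$ be the set of its terms and $V_i$ the set of views on $X$ true in $\Ch_i(\J)$. If $V_i=V_{i+1}$, then Lemma~\ref{onestep} with $\N=\Ch_i(\J)$ gives $V_{i+1}=V_{i+2}$. There are at most $v$ views on $X$.
\end{proof}

\noindent
{\bf Sources.} Let $\Gamma$ be a finite multiset of views on $A$. We regard it as an instance by freezing the variables of each member into fresh constants. These constants and the nulls are the \emph{new} terms of $\Ch(\Gamma)$. A frozen variable is \emph{born} in its view. The \emph{source} of a new term is the fact in which it is born, and the term has an \emph{edge} to every term of its source. A subset of $X$ is \emph{closed in $X$} if no edge leads from it to the rest of $X$. The \emph{closure in $X$} is the least closed superset.

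\begin{lemma}\label{extend}
Let $X$ be a finite set of terms of $\Ch(\Gamma)$.
\begin{itemize}
\item[(a)] If $X_0\supseteq X\cap A$ is closed in $X$, then every morphism from $X_0$ to a model extends to $X$.
\item[(b)] Let $A=\emptyset$ and let $G_0,\dots,G_k$ be closed in $X$. A map from their union to a model is a morphism if its restriction to each $G_i$ is.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take a term of least depth in $X\setminus X_0$, with source $\alpha$. Let $L$ consist of the terms of $X$ born in $\alpha$. Then $L$ is disjoint from $X_0$, and the other terms of $\alpha$ in $X$ belong to $X_0$. We can choose values for $L$ which satisfy $\alpha|(X_0\cup L)$. If $\alpha\in\Gamma$, take witnesses for the variables of $\alpha|X_0$; otherwise use Lemma~\ref{onestep}. No other fact listed in Lemma~\ref{generate} for $X_0\cup L$ mentions $L$, so we get a morphism on this closed set. Repeat.

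(b) Each fact listed in Lemma~\ref{generate} has all its terms from the union in a single $G_i$.
\end{proof}

\section{Building a tight set, step by step}\label{sec-steps}

Fix an instance $\I$. By Observation~\ref{down} we may delete its facts which are not tame. Put $\U=\Ch(\I)$ and $A_0=\dom(\I)\setminus Z$. Let $V(X)$ be the set of views on $X$ true in $\U$, and let $H_X=\Ch(V(X))$. There is a homomorphism $H_X\to\U$ fixing $X$. For $Q\subseteq X$ we regard $H_Q$ as a subset of $H_X$.

An \emph{embedding} is an injective morphism which takes no value in $Z$ and whose inverse is a morphism.

\begin{definition}
A finite set $M\supseteq A_0$ of terms of $\U$ is \emph{tight} if every morphism $M\to\U$ fixing $A_0$ is an embedding. It is a \emph{retract} if, in addition, some morphism $r$ from all terms of $\U$ to $M\cup Z$ fixes $M$.
\end{definition}

Every finite set $X\supseteq A_0$ has a morphism, fixing $A_0$, into $M\cup Z$ for a tight $M$. Indeed, choose an image with the fewest terms and, subject to this, the most true views. If $\T$ terminates on $\I$, then all terms of $\U$ map into $M\cup Z$ in this way. The map permutes $M$, so one of its powers shows that $M$ is a retract.

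Fix a tight $M$. Call $A$, with $A_0\subseteq A\subseteq M$, \emph{strong} if every morphism from $A$ to a model extends to $M$. The set $M$ is strong, and so is $A_0$ by Lemma~\ref{extend}(a).

If $A$ is strong, there is a morphism $e:M\to H_A$ fixing $A$. Composing any such $e$ with $H_A\to\U$ gives an embedding. So $e$ is itself an embedding, and $e(M\setminus A)$ consists of new terms. Lemma~\ref{extend}(a) in $H_A$ now gives:

\begin{observation}\label{rebuild}
If $A$ is strong, $Q\subseteq A$ and $B\subseteq M\setminus A$, then every morphism from $Q$ to a model extends to $Q\cup B$.
\end{observation}

\begin{definition}
A \emph{step} over a strong set $A$ consists of a nonempty $L\subseteq M\setminus A$, a \emph{parent set} $P\subseteq A$, and a view $\beta$ true in $\U$ whose set of terms is $P\cup L$, such that:
\begin{itemize}
\item[(S1)] $A\cup L$ is strong;
\item[(S2)] every map from $A\cup L$ to a model which satisfies $V(A)$ and $\beta$ is a morphism;
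\item[(S3)] if a structure $\N$ satisfies a lift along $\varphi$ of each view in $V(P)$, then, for suitable values of $L$, $\Ch_1(\N)$ satisfies a lift of $\beta$ along $\varphi\cup id_L$.
\end{itemize}
\end{definition}

\begin{lemma}\label{step}
Let $A\subsetneq A'$ be strong, let $Q\subseteq A$, and let $e:M\to H_A$ be a morphism fixing $A$. If some term of $e(A'\setminus A)$ belongs to $H_Q$, then there is a step over $A$ with parent set contained in $Q$.
\end{lemma}
\begin{proof}
Identify $M$ with $e(M)$. Take such a term of least depth, with source $\alpha\in H_Q$. Let $L$ consist of the terms of $A'$ born in $\alpha$. The other terms of $\alpha$ in $A'$ form a set $P\subseteq Q$. Put $\beta=\alpha|A'$. The set $A\cup L$ is closed in $A'$, so (S1) follows from Lemma~\ref{extend}(a) and the fact that $A'$ is strong. Lemma~\ref{generate} gives (S2). If $\alpha$ is a frozen view, (S3) holds because $\alpha|P\in V(P)$. Otherwise it is Lemma~\ref{onestep}.
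\end{proof}

With $A'=M$ and $Q=A$ this shows that a step exists over every strong $A\neq M$. So we can go from $A_0$ to $M$ by steps. We do so greedily:
\[ \text{\emph{each step has a parent set of the least possible size.}} \tag{$\star$} \]
Fix this sequence of steps. One step \emph{uses} another if its parent set meets the set $L$ of the other.

\begin{lemma}\label{rigid}
Let $A$ be one of the strong sets in the sequence. Let $E$ be a set of later steps, let $B$ be the union of their sets $L$, and suppose their parent sets lie in $A\cup B$. Every map from $A\cup B$ to a model which satisfies $V(A)$ and the views $\beta$ of $E$ extends to a morphism on $M$. In particular $A\cup B$ is strong.
\end{lemma}
\begin{proof}
Go through all steps after $A$. For a step in $E$ use the given values, and for any other step get values from (S3). By (S2) the map remains a morphism.
\end{proof}

\begin{lemma}\label{height}
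Suppose every sequence of steps, each using the previous one, has length at most $d$. Then there is a morphism $M\to\Ch_{d(v+1)+v}(\I)$ fixing $A_0$.
\end{lemma}
\begin{proof}
The height of a step is the length of the longest such sequence ending with it. Suppose $g$ is defined on $A_0$ and on the steps of height at most $k$, and makes their views true in $\J=\Ch_{k(v+1)}(\I)$. By Lemma~\ref{rigid} it is a morphism into $\Ch(\J)$. By Lemma~\ref{short} and Observation~\ref{basic}(a) it is a morphism into $\Ch_{k(v+1)+v}(\I)$. Now (S3) extends it to all steps of height $k+1$ at the cost of one more stage.
\end{proof}

\subsection{High-level proof of the Crucial Lemma}

Fix a longest sequence of steps $s_1,s_2,\dots$, each using the previous one, and call it \emph{the path}. From here on, indices $i\geq1$ refer to the path: $s_i=(L_i,P_i,\beta_i)$ is a step over $A_i$, and $Y_i=P_i\cup L_i$.

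Call $s_{i+1}$ \emph{guarded} if $P_{i+1}\subseteq Y_i$, and \emph{unguarded} otherwise. A \emph{run} is a segment $s_i,\dots,s_j$ of the path in which all steps after the first are guarded. Its \emph{size} is $|L_i\cup\dots\cup L_j|$. All parent sets of a run lie in $P_i\cup L_i\cup\dots\cup L_j$, so Lemma~\ref{rigid} applies to it with $A=A_i$. The next two lemmas are proved in Sections~\ref{sec-runs} and~\ref{sec-shadows}.

\begin{lemma}\label{runs}
If $M$ is a retract, then every run has size at most a number $b_1$ computable from $\Sigma$.
\end{lemma}

\begin{lemma}\label{unguarded}
From $\Sigma$ and $b\geq1$ one can compute $n(b)\geq v$ and $\tau(b)$ such that the following holds. If all runs have size at most $b$, and $\T$ terminates on all instances with at most $n(b)$ facts, then the path has at most $\tau(b)$ unguarded steps.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{crucial}]
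Under the hypotheses of Lemma~\ref{unguarded} the path has length at most $b(\tau(b)+1)$. So Lemma~\ref{height} maps $M$ into $\Ch_{K(b)}(\I)$ for a computable $K(b)$.

Let $b_2\geq 1$ bound the number of terms in the stage $K(b_1)$ of the chase of any instance with at most $v$ facts. It is computable, since the available Skolem symbols depend only on $\Sigma$. Put $n_\Sigma=\max(n(b_1),n(b_2))$ and assume termination on instances of this size. Every instance with at most $v$ tame facts then has a retract. By Lemma~\ref{runs}, the first paragraph and tightness, this retract has at most $b_2$ terms.

Now let $\I$ and the tight set $M$ be arbitrary; we do not assume termination on $\I$. Consider a run starting with $s_i$, and let $B$ be the union of its sets $L$. By Observation~\ref{rebuild} there is a morphism $P_i\cup B\to H_{P_i}$ fixing $P_i$. Follow it by the morphism onto a retract for the instance $V(P_i)$, and then by $H_{P_i}\to\U$. By Lemma~\ref{rigid} and tightness of $M$, the composite is injective on $B$ and takes no value in $Z$. Hence $|B|\leq b_2$.

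So every tight set maps to $\Ch_{K(b_2)}(\I)$, and therefore so does every finite set of tame facts of $\U$. Observation~\ref{basic}(d) finishes the proof.
\end{proof}

\section{Guarded steps. Proof of Lemma~\ref{runs}}\label{sec-runs}

Let $r$ witness that $M$ is a retract. The \emph{profile} of an index $i$ consists of an enumeration of $P_i$ and the isomorphism types, over this enumeration, of all $V(P_i\cup W)$ with $W\subseteq A_i\setminus P_i$ and $|W|\leq w$. The number of profiles has a computable bound. Each $L_i$ has at most $w$ terms, so it suffices to show that two indices $i<k$ in one run cannot have the same profile. Suppose they do, and let $\pi:P_i\to P_k$ be the corresponding bijection.

A \emph{script} over $P$ is a finite sequence of pairs $(L,\beta)$. Here each $L$ is a nonempty set of at most $w$ fresh names, and $\beta$ is a view on $P$ and the names introduced so far. A \emph{match} gives the names values in $M\cup Z$ so that all the views are true in $\U$. A script over $P_j$ is \emph{forcing at $j$} if it has a match, and every match of each of its prefixes is injective with values in $M\setminus A_j$.

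\medskip\noindent
{\bf If a script is forcing at $i$, its image under $\pi$ is forcing at $k$.} Take a match at $i$. By Observation~\ref{rebuild}, $\pi$ extends to a morphism defined on its values. Following this by $r$ gives a match at $k$.

Suppose some match $\mu$ of a prefix at $k$ is not injective or takes a value in $A_k\cup Z$. Choose the prefix shortest. Only its last pair can have values in $A_k$, so the values in $A_k\setminus P_k$ form a set $W$ of size at most $w$. By equality of profiles, $\pi^{-1}$ extends to a morphism $P_k\cup W\to A_i$. By Observation~\ref{rebuild} this extends to all values of $\mu$. Composing $\mu$ with this extension and with $r$, we get a match at $i$ which is not injective or takes a value in $A_i\cup Z$. This is a contradiction.

\medskip\noindent
{\bf If a script is forcing at $k$, then $s_i,\dots,s_{k-1}$ followed by it is forcing at $i$.} This is a script over $P_i$, because we are inside a run, and it has a match. Let $\mu$ be a match of a prefix. By Lemma~\ref{rigid}, its restriction to the sets $L_i,\dots,L_{k-1}$ present in the prefix extends to a morphism $M\to\U$ fixing $A_i$. Following it by $r$ and using tightness, we get an embedding $g$ of $M$ onto itself. The match $g^{-1}\mu$ is the identity on these sets. On the remaining names it is a match of a prefix at $k$, so it is injective with values in $M\setminus A_k$. As $A_k$ contains $A_i,L_i,\dots,L_{k-1}$, the match $g^{-1}\mu$ is injective with values in $M\setminus A_i$. Hence so is $\mu$.

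\medskip
Starting from the empty script and alternating these two operations, we obtain forcing scripts of unbounded length. They have injective matches in the finite set $M$, which is impossible. \hfill$\square$

\section{Unguarded steps. Proof of Lemma~\ref{unguarded}}\label{sec-shadows}

We will replay the path in the chase of a small instance. Whatever a step needs besides its predecessor will be supplied by facts of that instance, as the following observation allows.

\begin{observation}\label{sides}
If a model satisfies lifts of $\beta_i|P_{i+1}$ and of all views in $V(P_{i+1}\setminus L_i)$, then it satisfies lifts of all views in $V(P_{i+1})$.
\end{observation}
\begin{proof}
Let $E$ consist of the steps which $s_{i+1}$ uses, directly or indirectly. Since the path is longest, no step of $E$ uses $s_i$. By Lemma~\ref{rigid}, $V(P_{i+1})$ holds in the chase of $V(A_0)$ together with the views of $E$. Apply Lemma~\ref{generate} to this instance, with $X=P_{i+1}$. Among its facts only $\beta_i$ mentions $L_i$.
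\end{proof}

\noindent
{\bf The small instance.} Put $m=v+w(w+1)^{2b+1}$ and $n(b)=vm$. Let $\D'$ consist of $m$ frozen copies of each view in $V(\emptyset)$, and let $\U'=\Ch(\D')$. Distinct facts of $\D'$ share no terms outside $Z$. Since $\T$ terminates on $\D'$, some endomorphism of $\U'$ fixes $\dom(\D')$ and has a finite image. A suitable power $r'$ of it is idempotent. Let $C$ be the finite set of terms in the image of $r'$. Below, edges and closures refer to $\U'$.

\begin{definition}
A \emph{shadow} of $i$ is a map $\varphi:Y'\to Y_i$, with $Y'\subseteq C$ and $|Y'|\leq w$, such that:
\begin{itemize}
\item[(H1)] $\U'$ satisfies a lift of $\beta_i$ along $\varphi$;
\item[(H2)] for every set $W$ of at most $b$ terms of $\U'$ there is an embedding $g:M\to\U$, fixing $A_0$, such that $g\varphi$ extends to a morphism $Y'\cup W\to\U$.
\end{itemize}
The \emph{depth} of the shadow is the least depth of a term in $\varphi^{-1}(L_i)$.
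\end{definition}

Condition (H2) says that every small configuration around the shadow also occurs around a copy of the original.

For a view $\delta$ true in $\U$, consider a copy of $\delta|\emptyset$ in $\D'$. Its \emph{visible} terms are those standing for the terms of $\delta$. They come with a natural map $\varphi$ to the terms of $\delta$, and the copy witnesses a lift of $\delta$ along $\varphi$. If $g(\delta)$ is true in $\U$, then a witness for it extends $g\varphi$ to all terms of the copy, and this extension is a morphism by Lemma~\ref{generate}. Taking $\delta=\beta_i$ and using Lemma~\ref{extend}(a), we see that every $i$ has a shadow.

The \emph{type} of $i$ records, up to renaming of $Y_i$, the set $L_i\subseteq Y_i$, the view $\beta_i$, and those formulas
\[ \exists x_1\dots\exists x_b\ \bigl(\text{a conjunction of views on }Y_i\cup\{x_1,\dots,x_b\}\bigr) \]
which become true in $\U$ under some embedding of $M$ fixing $A_0$. The number of types has a computable bound $\tau(b)$. Whether $i$ has a shadow of a given depth depends only on its type.

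\begin{lemma}\label{deeper}
Let $s_{i+1},\dots,s_j$ be a run whose first step is unguarded. If $i$ has a shadow of depth $d$, then $j$ has a shadow of depth greater than $d$.
\end{lemma}

This implies Lemma~\ref{unguarded}. Let $i_1<i_2<\cdots$ be the indices followed by unguarded steps. If there are more than $\tau(b)$ of them, two have the same type. Lemma~\ref{deeper} leads from each of these indices to the next, so going repeatedly from the first of the two to the second produces shadows of unbounded depth. But all shadows lie in the finite set $C$.

\begin{proof}[Proof of Lemma~\ref{deeper}]
Let $\varphi:Y'\to Y_i$ be the given shadow. Write $A=A_{i+1}$, $P=P_{i+1}$ and $B=L_{i+1}\cup\dots\cup L_j$, so that $|B|\leq b$. Since $s_{i+1}$ is unguarded and uses $s_i$,
\[ P\cap Y_i\neq P\qquad\text{and}\qquad P\setminus L_i\neq P. \tag{$\diamondsuit$} \]

\noindent{\bf 1. Replaying the run.} Put $Y'_0=\varphi^{-1}(P)$. For each $\delta\in V(P\setminus L_i)$ choose a copy $\alpha_\delta$ of $\delta|\emptyset$ in $\D'$, and call it a \emph{side fact}. By the choice of $m$ we can arrange that different side facts share no terms, and that none of their terms is reachable from $Y'$ by at most $2b+1$ edges. Let $X'$ consist of $Y'_0$ and the visible terms of the side facts. From now on $\varphi$ denotes the resulting map $X'\to P$.

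By (H1) and Observation~\ref{sides}, $\U'$ satisfies lifts of all of $V(P)$. So (S3) gives values for $L_{i+1}$ satisfying a lift of $\beta_{i+1}$. For the later steps of the run we have $P_{k+1}\setminus L_k\subseteq P_k$. Hence Observation~\ref{sides} and (S3) apply again, without further side facts. We obtain a map $\mu$ from $B$ to $\U'$ which satisfies lifts of $\beta_{i+1},\dots,\beta_j$ along $\varphi\cup id_B$. Following $\mu$ by $r'$, which fixes $X'$, we may assume that its values lie in $C$. Put $X=X'\cup(\mu(B)\setminus Z)$.

\medskip\noindent{\bf 2. Going back to $\U$.} Let $|W|\leq b$, and let $G$ be the closure of $Y'_0$ in $X\cup W$. Then $G$ contains no term of a side fact: a shortest path to one would have its inner vertices in $\mu(B)\cup W$, and so at most $2b+1$ edges. We claim:
\begin{quote}
$(\clubsuit)$ If $|G\setminus Y'|\leq b$, then there are a morphism $\psi:X\cup W\to\U$ and an embedding $g_1:M\to\U$, fixing $A_0$, with $\psi=g_1\varphi$ on $X'$ and $\psi\mu=g_1$ on $B$.
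\end{quote}
Indeed, (H2) gives an embedding $g$ and a morphism on $G$ which agrees with $g\varphi$ on $Y'_0$. The terms of $\alpha_\delta$ in $X\cup W$ form a closed set $G_\delta$. Map it according to a witness for $g(\delta)$. The sets $G$ and $G_\delta$ are pairwise disjoint, so Lemma~\ref{extend} combines these maps and extends them to $\psi$. The map which is $g$ on $A$ and $\psi\mu$ on $B$ satisfies $V(A)$ and the views of the run. By Lemma~\ref{rigid} it extends to a morphism $g_1$ on $M$, and this is an embedding by tightness.

The hypothesis of $(\clubsuit)$ holds for $W=\emptyset$. It follows that $\mu$ is injective and takes no value in $X'\cup Z$. So we can extend $\varphi$ to $X$ by $\varphi(\mu(t))=t$. Then $\varphi=g_1^{-1}\psi$ is a morphism from $X$ to $M$.

\medskip\noindent{\bf 3. The replay depends on all of $P$.} This is where the greedy choice $(\star)$ is used. We claim:
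\begin{quote}
$(\spadesuit)$ Let $G_0,\dots,G_p$ be closed in $X$. Suppose they cover $X'$ and their pairwise intersections lie in $X'$. If $G_k$ meets $\mu(B)$, then $\varphi(G_k\cap X')=P$.
\end{quote}
Put $Q_k=\varphi(G_k\cap X')$ and $B_k=\varphi(G_k\setminus X')$. By Observation~\ref{rebuild} there are morphisms $e_k:Q_k\cup B_k\to H_{Q_k}\subseteq H_A$ fixing $Q_k$. The maps $e_k\varphi$ on the sets $G_k$ all agree with $\varphi$ on $X'$. By Lemma~\ref{extend} their union extends to a morphism $\chi:X\to H_A$. By Lemma~\ref{rigid} the identity on $A$, together with $\chi\mu$ on $B$, extends to a morphism $e:M\to H_A$. It sends $B_k$ into $H_{Q_k}$. If $B_k\neq\emptyset$, then Lemma~\ref{step} with $A'=A\cup B$ gives a step over $A$ whose parent set is contained in $Q_k\subseteq P$. By $(\star)$ we must have $Q_k=P$.

Apply $(\spadesuit)$ first to the sets $G$ and $G_\delta$ of part 2, for $W=\emptyset$. Their sets $Q_k$ lie in $P\cap Y_i$ or in $P\setminus L_i$. By $(\diamondsuit)$ none of them meets $\mu(B)$. So their union is $X'$, and $X'$ is closed in $X$.

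Now apply $(\spadesuit)$ to $X'$ and the closure of a single term $\mu(t)$. We find that $\mu(t)$ reaches, inside $X$, a preimage of every member of $P$. By $(\diamondsuit)$ and the choice of the side facts, it reaches both a term of a side fact and a term of $Y'_0\cap\varphi^{-1}(L_i)$.

\medskip\noindent{\bf 4. The new shadow.} Let $Y''\subseteq X$ be the set of terms of the lift of $\beta_j$ from part 1, with $B$ evaluated by $\mu$. We show that $\varphi$ restricted to $Y''$ is a shadow of $j$. Condition (H1) is clear.

For (H2) take $W$, and let $G$ be the closure of $Y'_0$ in $X\cup W$. If $G$ met $\mu(B)$, then by part 3 it would contain a term of a side fact, which part 2 excludes. So $G\subseteq Y'_0\cup W$, and $(\clubsuit)$ provides the required embedding and morphism.

Finally, the preimages of $L_j$ are the terms $\mu(t)$ with $t\in L_j$. Each has a path inside $X$ to a term of $Y'_0\cap\varphi^{-1}(L_i)$, whose depth is at least $d$. Depth never increases along an edge, and it decreases unless both ends have the same source, in which case the reverse edge is also present. The path contains an edge from $\mu(B)$ into $X'$. This edge has no reverse, because $X'$ is closed in $X$. So $\mu(t)$ has depth greater than $d$.
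\end{proof}

This completes the proof of Lemma~\ref{crucial}, and with it of Theorems~\ref{th-main} and~\ref{th-eff}.

\begin{thebibliography}{99}\small

\bibitem{DNR} A. Deutsch, A. Nash, J. Remmel. The chase revisited. PODS 2008.

\bibitem{BLMTUG} P. Bourhis, M. Lecl\`ere, M.-L. Mugnier, S. Tison, F. Ulliana, L. Galois. Oblivious and semi-oblivious boundedness for existential rules. IJCAI 2019. arXiv:2006.08467.

\bibitem{OMCR} P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, S. Rudolph. A journey to the frontiers of query rewritability. PODS 2022, 359--367. arXiv:2012.11269.

\bibitem{CGP} A. Cal\`i, G. Gottlob, A. Pieris. Advanced processing for ontological queries. PVLDB 3(1), 2010.

\bibitem{T13} M. Thomazo. \emph{Conjunctive Query Answering Under Existential Rules: Decidability, Complexity, and Algorithms}. PhD thesis, Universit\'e Montpellier 2, 2013.

\bibitem{H12} A. Hernich. Computing universal models under guarded TGDs. ICDT 2012.

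\bibitem{LMTU} M. Lecl\`ere, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. ICDT 2019. arXiv:1810.02132.

\bibitem{CP} M. Calautti, A. Pieris. Oblivious chase termination: the sticky case. ICDT 2019.

\bibitem{GMP} T. Gogacz, J. Marcinkowski, A. Pieris. All-instances restricted chase termination. PODS 2020. arXiv:1901.03897.

\bibitem{LM} L. Larroque, Q. Mani\`ere. Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349, 2026.

\bibitem{GM} T. Gogacz, J. Marcinkowski. Converging to the chase: a tool for finite controllability. LICS 2013. arXiv:1204.3432.

\bibitem{KLMT} M. K\"onig, M. Lecl\`ere, M.-L. Mugnier, M. Thomazo. A sound and complete backward chaining algorithm for existential rules. RR 2012, 122--138.

\end{thebibliography}
\end{document}
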